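\documentclass{amsart}

\usepackage{amsmath,amssymb}
\usepackage{algorithm}
\usepackage{algorithmicx}
\usepackage[colorlinks,linkcolor=blue,citecolor=blue]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}
\numberwithin{equation}{section}

\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\Span}{span}
\DeclareMathOperator{\rank}{rank}
\DeclareMathOperator{\re}{Re}
\DeclareMathOperator{\im}{Im}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Ac}{A_{\rm c}}
\newcommand{\Ms}{M_{\rm s}}
\newcommand{\KTL}{K_{\rm TL}}
\newcommand{\BTL}{B_{\rm TL}}
\newcommand{\Pt}{\widetilde{P}}
\newcommand{\bu}{\mathbf{u}}
\newcommand{\bv}{\mathbf{v}}
\newcommand{\br}{\mathbf{r}}
\newcommand{\bz}{\mathbf{z}}
\newcommand{\bx}{\mathbf{x}}
\newcommand{\bd}{\mathbf{d}}
\newcommand{\rc}{\mathbf{r}_{\rm c}}
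\newcommand{\ec}{\mathbf{e}_{\rm c}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cN}{\mathcal{N}}

\begin{document}

\title[Two-level methods with conjugate gradient coarse solvers]{A threshold for the worst-case acceleration of two-level methods with conjugate gradient coarse solvers}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
A symmetric two-level method for a positive definite system is usually accelerated by an outer conjugate gradient (CG) iteration. With an exact coarse solver, this reduces the iteration count from order $K$ to order $\sqrt{K}$, where $K$ bounds the two-level condition number. We ask what remains of this gain when the coarse solver is itself $\ell$ steps of CG, started from zero, on a matrix with condition number at most $\kappa$. For untruncated flexible CG in exact arithmetic, we determine the worst-case iteration count over all dimensions, smoothers, and prolongations, as $K\to\infty$ with $\ell$ and $\kappa$ fixed. There is an explicit threshold $\kappa_{\ell}$ such that the count has exact order $\sqrt{K(\ln K)^{\ell}}$ if $1<\kappa<\kappa_{\ell}$, and exact order $K$ if $\kappa>\kappa_{\ell}$. The case $\kappa=\kappa_{\ell}$ is left open. The thresholds are $\kappa_{1}=\infty$, $\kappa_{\ell}=2$ for even $\ell$, and $\kappa_{\ell}\in(2,4]$ for odd $\ell\geq3$. Thus one coarse CG step preserves the acceleration up to a factor of order $\sqrt{\ln K}$, whereas two steps can destroy it as soon as $\kappa>2$.
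\end{abstract}

\maketitle

\section{Introduction}

Two-level methods combine a smoothing process with a correction from a coarse space, and they are the building blocks of multigrid and hierarchical basis algorithms. Krylov subspace methods often enter them in two places. An inner iteration replaces the exact coarse solve, and an outer iteration accelerates the resulting cycle. Since the inner iteration is nonlinear, the outer one is taken to be flexible~\cite{AV1991,GY1999,Notay2000,NV2008}.

Let $A\in\R^{n\times n}$ be symmetric positive definite (SPD). The system to be solved is
\begin{equation}\label{system}
A\bu=\mathbf{f}.
\end{equation}
Let $\Ms$ be a smoother acting on the range of $S\in\R^{n\times n_{\rm s}}$, let $P\in\R^{n\times n_{\rm c}}$ be a prolongation matrix, and let $\Ac=P^{T}AP$. Algorithm~\ref{alg} describes one iteration of the untruncated \textit{flexible conjugate gradient} (FCG) method, preconditioned by a symmetric two-level cycle. Its last step is normally carried out by $A$-orthogonalizing $\bz_{k}$ against all earlier search directions.

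\begin{algorithm}[!htbp]
\caption{\ \textbf{Two-level method with FCG acceleration} (iteration $k\geq0$)}\label{alg}
\begin{algorithmic}[1]
\State Presmoothing: $\br_{k}\gets\mathbf{f}-A\bu^{(k)}$, \ $\bv\gets S\Ms^{-1}S^{T}\br_{k}$
\State Restriction: $\rc\gets P^{T}(\br_{k}-A\bv)$
\State Coarse-level correction: $\ec\gets$ an approximation to $\Ac^{-1}\rc$
\State Prolongation: $\bv\gets\bv+P\ec$
\State Postsmoothing: $\bz_{k}\gets\bv+S\Ms^{-T}S^{T}(\br_{k}-A\bv)$
\State Minimization: $\bu^{(k+1)}$ minimizes $\|\bu-\cdot\,\|_{A}$ over $\bu^{(0)}+\Span\{\bz_{0},\ldots,\bz_{k}\}$
\end{algorithmic}
\end{algorithm}

If $\ec=\Ac^{-1}\rc$, then the cycle alone has convergence factor $1-1/\KTL$, where $\KTL$ is the two-level condition number~\cite{FVZ2005}, and Algorithm~\ref{alg} halves the error in $O(\sqrt{\KTL})$ iterations. Linear SPD coarse solvers were studied in~\cite{Notay2007,XZ2022}. Xu~\cite{Xu2021} admitted any coarse solver, linear or not, with
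\begin{equation}\label{accuracy}
\|\Ac^{-1}\rc-\ec\|_{\Ac}\leq\varepsilon\|\rc\|_{\Ac^{-1}},\qquad\varepsilon<1,
\end{equation}
the first example being $\ell$ steps of the conjugate gradient (CG) method~\cite{HS1952}; see~\cite{VCS2024} for V-cycles. For fixed $\varepsilon$, the estimates of~\cite{Xu2021} guarantee that $O(\KTL)$ cycles halve the error. They do not say whether the outer iteration still produces a square root.

The analyses of FCG in~\cite{GY1999,Notay2000} also describe the inner solver by its accuracy, and information of this kind is known to have limits. Knyazev and Lashuk~\cite{KL2007} constructed variable SPD preconditioners of prescribed quality that reduce FCG to steepest descent. Vasin and Gasnikov~\cite{VG2026} showed that gradient errors of fixed relative size raise the condition number exponent above $1/2$ for all methods satisfying a linear span condition. In both works the perturbation is chosen freely, whereas the error of CG is dictated by $\Ac$ and $\rc$. Closer to our question, G\"uttel and Nyman~\cite{GN2026} built matrices on which their bound for flexible GMRES is attained with GMRES itself as the inner solver. That bound concerns the reduction of the inner residuals and does not involve a two-level condition number.

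In this paper, we determine the worst-case behavior of Algorithm~\ref{alg} when its third step consists of $\ell$ CG steps from the zero vector. Let $\kappa_{\rm c}$ be the spectral condition number of $\Ac$. Denote by $\cN_{\ell}(\kappa,K,\tau)$ the smallest $k$ such that, in exact arithmetic,
\[
\|\bu-\bu^{(k)}\|_{A}\leq\tau\|\bu-\bu^{(0)}\|_{A}
\]
holds for every two-level problem of any dimension with $\kappa_{\rm c}\leq\kappa$ and $\KTL\leq K$. Set $\kappa_{1}=\infty$, set $\kappa_{\ell}=2$ for even $\ell$, and, for odd $\ell\geq3$, let $\kappa_{\ell}$ be the unique root in $(1,\infty)$ of
\begin{equation}\label{threshold}
(\ell-1)^{\ell-1}(\kappa-1)^{\ell}=\ell^{\ell}\kappa.
\end{equation}
These roots lie in $(2,4]$, with $\kappa_{3}=4$. We prove that, for fixed $\ell$ and $\kappa$, all sufficiently large $K$, and all $\tau\in(0,\frac12]$,
\begin{equation}\label{main}
\cN_{\ell}(\kappa,K,\tau)\asymp\begin{cases}
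\sqrt{K(\ln K)^{\ell}}\,\ln\frac1\tau & \text{if $1<\kappa<\kappa_{\ell}$},\\[3pt]
K\ln\frac1\tau & \text{if $\kappa>\kappa_{\ell}$},
\end{cases}
\end{equation}
with constants depending only on $\ell$ and $\kappa$. In particular, a more accurate coarse solver can be far worse. For each $\kappa>2$ there are problems on which halving the error takes order $K$ outer iterations with two coarse CG steps, and $O(\sqrt{K\ln K})$ outer iterations with one.

Our upper bound rests on an argument of Nemirovsky and Yudin~\cite{NY1983}, which derives acceleration from the orthogonality of residuals. Karimi and Vavasis~\cite{KV2012} observed that approximate orthogonality suffices. We obtain it by grouping the iterations whose inner polynomials nearly coincide and using the logarithmic bound for triangular truncation~\cite{KP1970}, a tool familiar from the theory of successive overrelaxation~\cite{Oswald1994}. Our lower bounds, in the tradition of~\cite{GPS1996,GN2026}, prescribe the residuals first and construct the problem afterwards.

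Section~\ref{sec:pre} collects the required facts on the two-level cycle and on CG. The upper bounds in~\eqref{main} are proved in Section~\ref{sec:conv}, and Section~\ref{sec:ex} gives examples that attain them. Section~\ref{sec:con} concludes the paper.

\section{Preliminaries}\label{sec:pre}

The following notation is used throughout.

\begin{itemize}
\item[--] $X\preceq Y$ (resp., $X\prec Y$) means that $Y-X$ is symmetric positive semidefinite (resp., SPD).
\item[--] $\|\cdot\|_{2}$ is the Euclidean or spectral norm, and $\|\bv\|_{X}=(\bv^{T}X\bv)^{1/2}$.
\item[--] $\mathcal{P}_{\ell}$ is the set of real polynomials $p$ of degree at most $\ell$ with $p(0)=1$.
\item[--] A \textit{measure} is a nonnegative measure with finite support in $[1,\kappa]$, and $\delta_{\lambda}$ is the unit mass at $\lambda$.
\item[--] $x\lesssim y$ means $x\leq Cy$ with $C$ depending only on $\ell$ and $\kappa$, and $x\asymp y$ means $x\lesssim y\lesssim x$.
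\end{itemize}

\subsection{Two-level problems}

A \textit{two-level problem} consists of~\eqref{system}, an initial guess $\bu^{(0)}$, and matrices $S$, $\Ms$, $P$ with the following standard properties~\cite{FVZ2005,Xu2021}.

\begin{itemize}
\item $S$ and $P$ have full column rank, $n_{\rm c}<n$, and $\rank(S\ \,P)=n$.
\item $\Ms+\Ms^{T}-S^{T}AS$ is SPD.
\end{itemize}

The two-grid case $S=I$ is allowed. Define
\[
W:=S\Ms^{-T}(\Ms+\Ms^{T}-S^{T}AS)\Ms^{-1}S^{T}\succeq0,\qquad\Pt:=(I-S\Ms^{-T}S^{T}A)P.
\]
The first five steps of Algorithm~\ref{alg} amount to
\begin{equation}\label{cycle}
\rc=\Pt^{T}\br_{k},\qquad\bz_{k}=W\br_{k}+\Pt\ec.
\end{equation}
The exact two-level preconditioner is $\BTL^{-1}=W+\Pt\Ac^{-1}\Pt^{T}$, and $\KTL$ is defined as $1/\lambda_{\min}(\BTL^{-1}A)$. Since
\[
I-\BTL^{-1}A=(I-S\Ms^{-T}S^{T}A)(I-P\Ac^{-1}P^{T}A)(I-S\Ms^{-1}S^{T}A)
\]
is positive semidefinite in the $A$-inner product, we have
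\begin{equation}\label{equiv}
\KTL^{-1}A^{-1}\preceq\BTL^{-1}\preceq A^{-1}.
\end{equation}

Let $\cE_{k}:=\|\bu-\bu^{(k)}\|_{A}^{2}$. The minimization step implies that $\cE_{k}$ is nonincreasing and that
\begin{equation}\label{orth}
\br_{k}^{T}\bz_{j}=0\quad(j<k),\qquad\br_{j}^{T}\big(\bu-\bu^{(k)}\big)=\cE_{k}\quad(j\leq k).
\end{equation}

\subsection{The conjugate gradient coarse solver}

Multiplying $P$ by a nonzero scalar changes neither $\KTL$ nor the iterates obtained with the CG coarse solver. When $\kappa_{\rm c}\leq\kappa$, we therefore assume that the spectrum of $\Ac$ lies in $[1,\kappa]$.

Let $(\lambda_{i},\bv_{i})$ be orthonormal eigenpairs of $\Ac$. The \textit{measure of $\rc$} is
\[
\mu=\sum_{i}\lambda_{i}^{-1}(\bv_{i}^{T}\rc)^{2}\,\delta_{\lambda_{i}}.
\]
After $\ell$ steps from the zero vector, CG returns
\begin{equation}\label{CG}
\ec=\big(I-p(\Ac)\big)\Ac^{-1}\rc,
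\end{equation}
where $p$ is any minimizer of $\int p^{2}\,d\mu$ over $\mathcal{P}_{\ell}$. We call such a $p$ \textit{optimal for $\mu$}. By the normal equations, $p\in\mathcal{P}_{\ell}$ is optimal if and only if
\begin{equation}\label{normal}
\int pg\,d\mu=0\quad\text{for all polynomials $g$ with $\deg g\leq\ell$ and $g(0)=0$}.
\end{equation}
The choice $g=1-p$ gives
\begin{equation}\label{galerkin}
\rc^{T}\ec=\|\ec\|_{\Ac}^{2}.
\end{equation}

An optimal polynomial can always be found in the compact set
\[
\mathcal{R}_{\ell}(\kappa):=\bigg\{\prod_{i=1}^{\ell}\Big(1-\frac{\lambda}{\theta_{i}}\Big):\theta_{1},\ldots,\theta_{\ell}\in[1,\kappa]\bigg\}.
\]
Indeed, if $\mu$ has more than $\ell$ atoms, then the $\theta_{i}$ are the Ritz values. Otherwise, any member of $\mathcal{R}_{\ell}(\kappa)$ that vanishes at all atoms is optimal.

\begin{remark}
Preconditioning the inner iteration by a fixed SPD matrix $B_{\rm c}$ is the same as replacing $P$ by $PB_{\rm c}^{-1/2}$. All results below therefore cover preconditioned CG, with $\kappa_{\rm c}$ read as the ratio of the extreme eigenvalues of $B_{\rm c}^{-1}\Ac$.
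\end{remark}

\section{Convergence analysis}\label{sec:conv}

In this section, we first analyze coarse solvers whose nonlinearity is confined to finitely many scalar parameters. We then specialize to CG.

\subsection{Coarse solvers with finitely many parameters}

For a square matrix $X$, let $\mathcal{T}(X)$ be the symmetric matrix with zero diagonal that agrees with $X$ below the diagonal. The next lemma is a form of the classical truncation estimate~\cite{KP1970}.

\begin{lemma}\label{lem:trunc}
If $X$ has order at most $N$, then $\|\mathcal{T}(X)\|_{2}\leq\lceil\log_{2}N\rceil\,\|X\|_{2}$.
\end{lemma}

\begin{proof}
After padding with zeros, $X$ has order $2^{\lceil\log_{2}N\rceil}$. Splitting it into four equal blocks gives
\[
\mathcal{T}(X)=\begin{pmatrix}\mathcal{T}(X_{11})&0\\0&\mathcal{T}(X_{22})\end{pmatrix}+\begin{pmatrix}0&X_{21}^{T}\\X_{21}&0\end{pmatrix}.
\]
The last term has norm at most $\|X\|_{2}$, and the claim follows by induction.
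\end{proof}

\begin{theorem}\label{thm:family}
Let $\mathcal{V}$ be a linear space of symmetric $n_{\rm c}\times n_{\rm c}$ matrices with $\dim\mathcal{V}\leq d$, and let $0<a\leq1\leq b$. Assume that, in each iteration $j$ of Algorithm~{\rm\ref{alg}}, the coarse solver returns $\ec=X_{j}\rc$ with
\begin{equation}\label{family}
X_{j}\in\mathcal{V},\qquad a\Ac^{-1}\preceq X_{j}\preceq b\Ac^{-1}.
\end{equation}
The matrix $X_{j}$ may depend arbitrarily on $\rc$ and on the earlier iterations. Then, for all $k\geq0$ and $N\geq2$,
\begin{equation}\label{family-est}
\cE_{k+N}\leq\bigg(1+\frac{aN^{2}}{4b\,q^{d}\KTL}\bigg)^{-1}\cE_{k},\qquad q:=\bigg\lceil\frac{4db}{a}\lceil\log_{2}N\rceil\bigg\rceil.
\end{equation}
\end{theorem}

\begin{proof}
We may assume that $\dim\mathcal{V}=d$ and $\cE_{k+N}>0$. By~\eqref{cycle}, $\bz_{j}=Z_{j}\br_{j}$ with $Z_{j}=W+\Pt X_{j}\Pt^{T}$. From~\eqref{equiv} and~\eqref{family}, we get
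\begin{equation}\label{Zj}
a\KTL^{-1}A^{-1}\preceq a\BTL^{-1}\preceq Z_{j}\preceq bA^{-1}.
\end{equation}
Hence $\|\bz_{j}\|_{A}^{2}\leq b\,\br_{j}^{T}Z_{j}\br_{j}$. Comparing $\bu^{(j+1)}$ with $\bu^{(j)}+b^{-1}\bz_{j}$ yields
\begin{equation}\label{descent}
\cE_{j}-\cE_{j+1}\geq b^{-1}\br_{j}^{T}Z_{j}\br_{j}.
\end{equation}

\textit{Step 1: grouping the iterations.} Equip $\mathcal{V}$ with the norm $\|\Ac^{1/2}X\Ac^{1/2}\|_{2}$. By Auerbach's lemma~\cite[Proposition~1.c.3]{LT1977}, there is a basis $C_{1},\ldots,C_{d}$ of unit vectors whose coordinate functionals have norm one. The coordinates of every $X_{j}$ then lie in $[-b,b]^{d}$. Divide this cube into $q^{d}$ cubes of side
\[
h=\frac{2b}{q}\leq\frac{a\eta}{d},\qquad\eta:=\frac{1}{2\lceil\log_{2}N\rceil}\leq\frac12.
\]
This partitions $\{k,\ldots,k+N-1\}$ into at most $q^{d}$ groups.

\textit{Step 2: near orthogonality within a group.} Fix a group $\mathcal{I}$, and let $Z$ be one of the matrices $Z_{j}$, $j\in\mathcal{I}$. Put $\widehat{C}_{i}=Z^{-1/2}\Pt C_{i}\Pt^{T}Z^{-1/2}$. Since
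\[
\pm\Pt C_{i}\Pt^{T}\preceq\Pt\Ac^{-1}\Pt^{T}\preceq a^{-1}Z,
\]
we have $\|\widehat{C}_{i}\|_{2}\leq1/a$. For $j\in\mathcal{I}$,
\[
Z^{-1/2}Z_{j}Z^{-1/2}=I+\sum_{i=1}^{d}t_{ij}\widehat{C}_{i}\quad\text{with}\quad|t_{ij}|\leq h.
\]
In particular, $Z_{j}\succeq\frac12Z$.

Let $\rho_{j}=\br_{j}^{T}Z\br_{j}>0$. Let $G$ be the matrix whose columns are the unit vectors $\rho_{j}^{-1/2}Z^{1/2}\br_{j}$, $j\in\mathcal{I}$, in increasing order of $j$, and define
\[
Y=\sum_{i=1}^{d}\widehat{C}_{i}\,G\diag(t_{ij})_{j\in\mathcal{I}}.
\]
Then $\|Y\|_{2}\leq\eta\|G\|_{2}$, and the columns of $G+Y$ are $\rho_{j}^{-1/2}Z^{-1/2}\bz_{j}$. By~\eqref{orth}, $G^{T}(G+Y)$ vanishes below the diagonal, so $G^{T}G=I-\mathcal{T}(G^{T}Y)$. Lemma~\ref{lem:trunc} gives $\|G\|_{2}^{2}\leq1+\frac12\|G\|_{2}^{2}$, that is, $\|G\|_{2}^{2}\leq2$.

\textit{Step 3: the energy decrease.} Set $\sigma=\sum_{j\in\mathcal{I}}\rho_{j}^{-1}$ and $\bv=\sum_{j\in\mathcal{I}}\rho_{j}^{-1}\br_{j}$. Step~2 shows that $\bv^{T}Z\bv\leq2\sigma$. By~\eqref{orth} and~\eqref{Zj},
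\[
\sigma^{2}\cE_{k+N}^{2}=\big(\bv^{T}(\bu-\bu^{(k+N)})\big)^{2}\leq\|\bv\|_{A^{-1}}^{2}\,\cE_{k+N}\leq\frac{2\sigma\KTL}{a}\,\cE_{k+N}.
\]
Thus $\sigma^{-1}\geq a\cE_{k+N}/(2\KTL)$. Using~\eqref{descent} and the Cauchy--Schwarz inequality, we obtain
\[
\sum_{j\in\mathcal{I}}(\cE_{j}-\cE_{j+1})\geq\frac{1}{2b}\sum_{j\in\mathcal{I}}\rho_{j}\geq\frac{|\mathcal{I}|^{2}}{2b\sigma}\geq\frac{a|\mathcal{I}|^{2}}{4b\KTL}\,\cE_{k+N}.
\]
Summing over the groups and using $\sum|\mathcal{I}|^{2}\geq N^{2}/q^{d}$ proves~\eqref{family-est}.
\end{proof}

\begin{remark}
Theorem~\ref{thm:family} also applies to hybrid solvers that switch among, or adaptively combine, $d$ fixed symmetric linear solvers, as long as the bounds in~\eqref{family} hold. It does not require $X_{j}$ to be close to $\Ac^{-1}$ or to vary slowly.
\end{remark}

\subsection{Convergence with the conjugate gradient coarse solver}

By~\eqref{CG}, CG applies a matrix from $\Span\{I,\Ac,\ldots,\Ac^{\ell-1}\}$. This matrix is accurate on $\rc$, but it need not be positive definite. The threshold $\kappa_{\ell}$ marks where positive definiteness can first fail.

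\begin{lemma}\label{lem:threshold}
\textup{(i)} If $1\leq\kappa<\kappa_{\ell}$, then there is $a\in(0,1]$ such that $1-p\geq a$ on $[1,\kappa]$ for all $p\in\mathcal{R}_{\ell}(\kappa)$.

\textup{(ii)} If $\kappa>\kappa_{\ell}$, then there are $p_{*}\in\mathcal{P}_{\ell}$ with $\ell$ distinct zeros in $(1,\kappa)$ and $\lambda_{*}\in[1,\kappa]$ such that $p_{*}(\lambda_{*})=1$.
\end{lemma}

\begin{proof}
(i) By compactness, it suffices to show that $p(\lambda)<1$ for $p\in\mathcal{R}_{\ell}(\kappa)$ and $\lambda\in[1,\kappa]$. Each factor of $p(\lambda)$ lies in $[1-\lambda,1-\lambda/\kappa]$. This settles the cases $\ell=1$ and $\lambda<2$, and hence all even $\ell$.

Let $\ell\geq3$ be odd, $\lambda\geq2$, and $p(\lambda)>0$. Every factor has modulus at most $\lambda-1$, and at least one is positive. Therefore
\begin{equation}\label{odd}
p(\lambda)\leq\max_{x\in[1,\kappa]}(x-1)^{\ell-1}\Big(1-\frac{x}{\kappa}\Big)=\frac{(\ell-1)^{\ell-1}(\kappa-1)^{\ell}}{\ell^{\ell}\kappa}.
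\end{equation}
The right-hand side is strictly increasing in $\kappa$ and equals $1$ at $\kappa_{\ell}$, by~\eqref{threshold}.

(ii) Take $(1-\lambda)^{\ell}$ for even $\ell$ and $(1-\lambda)^{\ell-1}(1-\lambda/\kappa)$ for odd $\ell$. This polynomial exceeds $1$ somewhere in $[1,\kappa]$; in the odd case, see~\eqref{odd}. It still does so after its zeros are moved slightly to distinct points of $(1,\kappa)$. The intermediate value theorem provides $\lambda_{*}$.
\end{proof}

\begin{theorem}\label{thm:upper}
Let $\ell\geq1$, $\kappa\geq1$, $K\geq2$, and $\tau\in(0,\frac12]$. Then $\cN_{\ell}(\kappa,K,\tau)\lesssim K\ln\frac1\tau$. If $\kappa<\kappa_{\ell}$, then
\[
\cN_{\ell}(\kappa,K,\tau)\lesssim\sqrt{K(\ln K)^{\ell}}\,\ln\tfrac1\tau.
\]
\end{theorem}

\begin{proof}
The first estimate is a consequence of~\cite[Section~3.2]{Xu2021}; we include a direct proof. CG satisfies~\eqref{accuracy} with $\varepsilon=(\kappa-1)/(\kappa+1)$. By~\eqref{cycle}, \eqref{galerkin}, and~\eqref{equiv},
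\[
\br_{k}^{T}\bz_{k}=\br_{k}^{T}W\br_{k}+\|\ec\|_{\Ac}^{2}\geq(1-\varepsilon^{2})\,\br_{k}^{T}\BTL^{-1}\br_{k}\geq\frac{1-\varepsilon^{2}}{K}\,\cE_{k}.
\]
For any $\bv$, the Cauchy--Schwarz inequality gives $(\bv^{T}\bz_{k})^{2}\leq(\bv^{T}\BTL^{-1}\bv)(\br_{k}^{T}\bz_{k})$. Taking $\bv=A\bz_{k}$, we find $\|\bz_{k}\|_{A}^{2}\leq\br_{k}^{T}\bz_{k}$. Comparison with $\bu^{(k)}+\bz_{k}$ now yields $\cE_{k+1}\leq\big(1-(1-\varepsilon^{2})/K\big)\cE_{k}$.

If $\kappa<\kappa_{\ell}$, then~\eqref{CG} and Lemma~\ref{lem:threshold}(i) show that~\eqref{family} holds with $d=\ell$ and $b=1+\kappa^{\ell}$. In~\eqref{family-est}, we then have $q^{d}\lesssim(\ln N)^{\ell}$. Take $N=\lceil C\sqrt{K(\ln K)^{\ell}}\,\rceil$, where $C\geq1$ is large enough that $N\geq2$. Then $\ln N\lesssim(1+\ln C)\ln K$. For a sufficiently large $C=C(\ell,\kappa)$, it follows that $\cE_{k+N}\leq\frac14\cE_{k}$ for all $k$.
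\end{proof}

\section{Examples}\label{sec:ex}

In this section, we construct two-level problems showing that both estimates of Theorem~\ref{thm:upper} have the correct order. Entries of vectors and matrices are numbered from $0$.

\subsection{A general construction}

It is well known that the Ritz values of a matrix can be steered by the choice of the starting vector; see, e.g.,~\cite{Scott1979}. We need a version in which a part of that vector is already given.

\begin{lemma}\label{lem:steer}
Let $p_{*}\in\mathcal{P}_{\ell}$ have $\ell$ distinct zeros in $(1,\kappa)$. There are a neighborhood $\mathcal{U}$ of $p_{*}$ in $\mathcal{P}_{\ell}$ and a number $w>0$ with the following property. For every $p\in\mathcal{U}$ and every measure $\mu$ of mass at most $1$, there is a measure $\nu$ of mass at most $w$ such that $p$ is optimal for $\mu+\nu$.
\end{lemma}

\begin{proof}
Choose $\xi_{0}<\cdots<\xi_{\ell}$ in $[1,\kappa]$ that are strictly separated by the zeros of $p_{*}$, and let $\phi_{0},\ldots,\phi_{\ell}$ be the Lagrange basis for these nodes. Both $p_{*}(\xi_{i})$ and $\phi_{i}(0)$ have sign $(-1)^{i}$. Let $\mathcal{U}$ be the bounded set of all $p\in\mathcal{P}_{\ell}$ with $|p(\xi_{i})-p_{*}(\xi_{i})|\leq\frac12|p_{*}(\xi_{i})|$ for every $i$. Define $\nu=\sum_{i}w_{i}\delta_{\xi_{i}}$ by
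\begin{equation}\label{weights}
w_{i}=\frac{1}{p(\xi_{i})}\bigg(\Lambda\phi_{i}(0)-\int p\phi_{i}\,d\mu\bigg).
\end{equation}
The integrals are bounded uniformly in $p$ and $\mu$. Hence one sufficiently large $\Lambda$ makes all the $w_{i}$ nonnegative, and they are then uniformly bounded. For $\deg g\leq\ell$, we have $\int pg\,d(\mu+\nu)=\Lambda g(0)$, which gives~\eqref{normal}.
\end{proof}

For $\bx\in\R^{N}$, put
\[
s_{k}=x_{0}+\cdots+x_{k},\qquad\Psi(\bx)=s_{N-1}^{2}+\frac1N\sum_{k=0}^{N-1}s_{k}^{2}.
\]
The next lemma builds a two-level problem from prescribed Gram matrices of the residuals. The matrix $\Gamma_{0}$ describes the residuals as seen by the smoother, and $\Gamma_{i}$ describes their restrictions to an eigenspace of $\Ac$.

\begin{lemma}\label{lem:realize}
Let $\Gamma_{0},\ldots,\Gamma_{d}\succeq0$ be $N\times N$ matrices with sum $\Gamma$. Let $\lambda_{1},\ldots,\lambda_{d}\in[1,\kappa]$, $p_{0},\ldots,p_{N-1}\in\mathcal{P}_{\ell}$, and $w,L>0$. Assume the following.
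\begin{itemize}
\item[\textup{(a)}] Each $p_{k}$ is optimal for $\nu_{k}+\sum_{i=1}^{d}(\Gamma_{i})_{kk}\delta_{\lambda_{i}}$, where $\nu_{k}$ is some measure of mass at most $w$.
\item[\textup{(b)}] $(\Gamma_{0})_{kj}+\sum_{i=1}^{d}\big(1-p_{j}(\lambda_{i})\big)(\Gamma_{i})_{kj}=0$ whenever $j<k$.
\item[\textup{(c)}] $\bx^{T}\Gamma\bx\leq\sum_{k=-1}^{N-1}y_{k}^{2}$ whenever $x_{k}=y_{k}-y_{k-1}$ for $0\leq k<N$.
\item[\textup{(d)}] $N\Psi(\bx)\leq L\,\bx^{T}(I+\Gamma)\bx$ for all $\bx\in\R^{N}$.
\end{itemize}
Then, for all $K\geq28(1+w)L$ and $\tau\in(0,\frac12]$,
\[
\cN_{\ell}(\kappa,K,\tau)\geq\tfrac12N\big\lfloor\log_{2}\tfrac1\tau\big\rfloor.
\]
\end{lemma}

\begin{proof}
Let $\lambda_{d+1},\ldots,\lambda_{t}$ list all atoms of the measures $\nu_{k}$, and for $d<i\leq t$ let $\Gamma_{i}$ be the diagonal matrix with entries $\nu_{k}(\{\lambda_{i}\})$. Replace $\Gamma_{0}$ by $\Gamma_{0}+I$, keeping the meaning of $\Gamma$. Condition~(b) now holds with $t$ in place of $d$, each $p_{k}$ is optimal for $\sum_{i=1}^{t}(\Gamma_{i})_{kk}\delta_{\lambda_{i}}$, and
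\begin{equation}\label{sum}
I+\Gamma\preceq\sum_{i=0}^{t}\Gamma_{i}\preceq(1+w)I+\Gamma.
\end{equation}

\textit{Step 1: the Gram matrices.} Let $J=\lfloor\log_{2}\frac1\tau\rfloor$, and extend $p_{k}$ with period $N$. Define matrices of order $JN$ by
\[
G_{i}=\diag\big(\Gamma_{i},4^{-1}\Gamma_{i},\ldots,4^{1-J}\Gamma_{i}\big),\qquad G=\sum_{i=0}^{t}G_{i},
\]
and
\[
H_{jk}=7(1+w)\sum_{i=\max\{j,k\}}^{JN-1}4^{-\lfloor i/N\rfloor}.
\]
We claim that
\begin{equation}\label{GH}
G\prec H\preceq28(1+w)L\,G.
\end{equation}
Let $\bx\in\R^{JN}$ have blocks $\bx^{(0)},\ldots,\bx^{(J-1)}$ and partial sums $y_{k}$, with $y_{-1}=0$. Then $\bx^{T}H\bx=7(1+w)\Sigma$, where $\Sigma=\sum_{k\geq0}4^{-\lfloor k/N\rfloor}y_{k}^{2}$. By~\eqref{sum}, (c), and $x_{k}^{2}\leq2y_{k}^{2}+2y_{k-1}^{2}$,
\[
\bx^{T}G\bx\leq5(1+w)\sum_{b=0}^{J-1}4^{-b}\sum_{k=bN-1}^{bN+N-1}y_{k}^{2}\leq\frac{25}{4}(1+w)\Sigma.
\]
Conversely, the root mean square of $y_{k}$ over block $b$ is at most $\sum_{a\leq b}\Psi(\bx^{(a)})^{1/2}$, by the triangle inequality. Convolution with $(1,\frac12,\frac14,\ldots)$ has Euclidean operator norm at most $2$, so (d) and~\eqref{sum} give
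\[
\Sigma\leq N\sum_{b}\bigg(\sum_{a\leq b}2^{a-b}\,2^{-a}\Psi(\bx^{(a)})^{1/2}\bigg)^{2}\leq4N\sum_{a}4^{-a}\Psi(\bx^{(a)})\leq4L\,\bx^{T}G\bx.
\]
This proves~\eqref{GH}.

\textit{Step 2: the two-level problem.} Let $n_{\rm c}=tJN$, $n=JN+n_{\rm c}$, and
\begin{gather*}
D_{\rm c}=\diag(\lambda_{1}I_{JN},\ldots,\lambda_{t}I_{JN}),\qquad R=\big(I-H^{-1/2}G_{0}H^{-1/2}\big)^{1/2},\\
Q=H^{-1/2}\big(\lambda_{1}^{1/2}G_{1}^{1/2}\ \ \cdots\ \ \lambda_{t}^{1/2}G_{t}^{1/2}\big).
\end{gather*}
Since $0\prec G_{0}\prec H$, we have $0\prec R\prec I$. Moreover,
\[
QD_{\rm c}^{-1}Q^{T}=H^{-1/2}(G-G_{0})H^{-1/2}\preceq R^{2}.
\]
Thus $\|R^{-1}QD_{\rm c}^{-1/2}\|_{2}\leq1$, and so $Q^{T}R^{-2}Q\preceq D_{\rm c}$. Take $A=S=I_{n}$ and
\[
\Ms=\begin{pmatrix}(I-R)^{-1}&0\\0&I\end{pmatrix},\qquad P=\begin{pmatrix}R^{-1}Q\\(D_{\rm c}-Q^{T}R^{-2}Q)^{1/2}\end{pmatrix}.
\]
Then $\Ms\succeq I$ and $\Ac=D_{\rm c}$, so these matrices are admissible and $\kappa_{\rm c}\leq\kappa$. We compute
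\[
W=\begin{pmatrix}H^{-1/2}G_{0}H^{-1/2}&0\\0&I\end{pmatrix},\qquad\Pt=\begin{pmatrix}Q\\0\end{pmatrix}.
\]
Hence $\BTL^{-1}=\diag(H^{-1/2}GH^{-1/2},I)$, and~\eqref{GH} gives $\KTL\leq28(1+w)L$.

\textit{Step 3: the iterates.} Identify $\R^{JN}$ with the first $JN$ coordinates of $\R^{n}$, and let $\bd_{k}$ be its $k$th unit vector. Choose $\bu^{(0)}=\mathbf{0}$ and $\mathbf{f}=H^{1/2}\bd_{0}$. We show by induction that $\br_{k}=H^{1/2}\bd_{k}$ for $k<JN$.

Suppose that this holds for all indices $j\leq k$, where $k+1<JN$. In iteration $j$, the coarse residual has blocks $\lambda_{i}^{1/2}G_{i}^{1/2}\bd_{j}$. Its measure is $\sum_{i=1}^{t}(G_{i})_{jj}\delta_{\lambda_{i}}$, for which $p_{j}$ is optimal. By~\eqref{cycle} and~\eqref{CG},
\begin{equation}\label{zj}
\bz_{j}=H^{-1/2}\mathbf{c}_{j},\qquad\mathbf{c}_{j}=\bigg(G_{0}+\sum_{i=1}^{t}\big(1-p_{j}(\lambda_{i})\big)G_{i}\bigg)\bd_{j}.
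\end{equation}
By~(b), the entries of $\mathbf{c}_{j}$ with index greater than $j$ vanish. By~\eqref{galerkin}, its $j$th entry is $\br_{j}^{T}\bz_{j}\geq\br_{j}^{T}W\br_{j}>0$. Therefore
\[
\Span\{\bz_{0},\ldots,\bz_{k}\}=H^{-1/2}\Span\{\bd_{0},\ldots,\bd_{k}\}.
\]
The vector $H^{1/2}\bd_{k+1}$ is orthogonal to this space. It differs from $\br_{0}$ by an element of this space, because the entries of $H(\bd_{0}-\bd_{k+1})$ with index greater than $k$ vanish. Since $A=I$, it equals $\br_{k+1}$.

Consequently, $\cE_{k}=H_{kk}$. For $k\leq JN/2$, the sum defining $H_{kk}$ has at least $N/2$ terms, and so
\[
\frac{\cE_{k}}{\cE_{0}}\geq\frac{4^{1-J}N/2}{4N/3}>4^{-J}\geq\tau^{2}.\qedhere
\]
\end{proof}

\begin{remark}
The choice $A=I$ is only a choice of coordinates. For any SPD matrix $A$ of order $n$, replacing $(S,P,\mathbf{f})$ by $(A^{-1/2}S,A^{-1/2}P,A^{1/2}\mathbf{f})$ leaves $\Ac$, $\KTL$, and all $\cE_{k}$ unchanged. To obtain $n_{\rm s}<n$, append one decoupled unknown that has zero residual, is not smoothed, and forms a new coarse unknown with diagonal entry $1$.
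\end{remark}

\subsection{Loss of acceleration above the threshold}

If $p(\lambda_{*})=1$, then CG does not correct the eigenspace of $\lambda_{*}$ at all. The first example places the correlations between different residuals in that eigenspace.

\begin{theorem}\label{thm:super}
Let $\kappa>\kappa_{\ell}$. There is $K_{0}=K_{0}(\ell,\kappa)$ such that $\cN_{\ell}(\kappa,K,\tau)\gtrsim K\ln\frac1\tau$ for all $K\geq K_{0}$ and $\tau\in(0,\frac12]$. If $\ell$ is even, then, for all $K\geq1$ and $\tau\in(0,\frac12]$,
\begin{equation}\label{explicit}
\cN_{\ell}(\kappa,K,\tau)\geq\frac12\bigg\lfloor\frac{K}{112\,\kappa\beta^{2}}\bigg\rfloor\Big\lfloor\log_{2}\frac1\tau\Big\rfloor,\qquad\beta:=T_{\ell}\Big(\frac{\kappa}{\kappa-2}\Big),
\end{equation}
where $T_{\ell}$ is the Chebyshev polynomial of degree $\ell$.
\end{theorem}

\begin{proof}
Take $p_{*}$ and $\lambda_{*}$ from Lemma~\ref{lem:threshold}(ii). For $N\geq1$, apply Lemma~\ref{lem:realize} with $d=1$, $\lambda_{1}=\lambda_{*}$, all $p_{k}=p_{*}$, $\Gamma_{0}=0$, and $\Gamma_{1}$ defined by $\bx^{T}\Gamma_{1}\bx=\frac14\Psi(\bx)$.

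Since $(\Gamma_{1})_{kk}\leq\frac12$, Lemma~\ref{lem:steer} gives (a) with $w$ independent of $N$. Condition~(b) holds because $p_{*}(\lambda_{*})=1$. Condition~(c) follows from $s_{k}^{2}=(y_{k}-y_{-1})^{2}\leq2\sum_{j}y_{j}^{2}$, and (d) holds with $L=4N$. The choice $N=\lfloor K/(112(1+w))\rfloor$ proves the first claim.

For even $\ell$, we may instead use
\[
p_{*}(\lambda)=\frac1\beta\,T_{\ell}\Big(\frac{\kappa-2\lambda}{\kappa-2}\Big),\qquad\lambda_{*}=\kappa,\qquad\xi_{i}=\frac{\kappa-(\kappa-2)\cos(i\pi/\ell)}{2}.
\]
Then $p_{*}(\xi_{i})=(-1)^{i}/\beta$, and $p_{*}(0)=1$ gives $\sum_{i}|\phi_{i}(0)|=\beta$. The nodes lie in $[1,\kappa-1]$ and are symmetric about $\kappa/2$, so
\[
\frac{\phi_{i}(\kappa)}{\phi_{i}(0)}=\frac{\xi_{i}}{\kappa-\xi_{i}}\in(0,\kappa).
\]
With $\mu=(\Gamma_{1})_{kk}\delta_{\kappa}$ and $\Lambda=\kappa/2$, the weights~\eqref{weights} satisfy $0\leq w_{i}\leq\frac12\kappa\beta|\phi_{i}(0)|$. Thus (a) holds with $w=\frac12\kappa\beta^{2}$. Since $1+w\leq\kappa\beta^{2}$, we obtain~\eqref{explicit}.
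\end{proof}

\begin{remark}
In this example, the matrix in parentheses in~\eqref{zj} is diagonal, positive definite, and independent of $j$. Along the iteration, the cycle therefore acts as one fixed SPD preconditioner. Standard preconditioned CG, and FCG truncated to any positive number of earlier directions, produce the same iterates and obey the same lower bound.
\end{remark}

\begin{remark}
We have $\beta\leq\exp(2\ell/\sqrt{\kappa-2})$. Fix $\kappa>2$ and $\alpha\in(0,1)$. By~\eqref{explicit}, an even number $\ell$ of CG steps can guarantee that $O(K^{1-\alpha})$ outer iterations halve the error only if $\ell\geq\frac{\alpha}{4}\sqrt{\kappa-2}\,\ln K-O(1)$ as $K\to\infty$.
\end{remark}

\subsection{Necessity of the logarithmic factor}

In the second example, the CG polynomial varies from one iteration to the next. Each of its $\ell$ degrees of freedom sweeps through an interval on its own time scale, and each contributes a factor $\sqrt{\ln K}$.

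\begin{theorem}\label{thm:log}
Let $\ell\geq1$ and $\kappa>1$. There is $K_{0}=K_{0}(\ell,\kappa)$ such that, for all $K\geq K_{0}$ and $\tau\in(0,\frac12]$,
\[
\cN_{\ell}(\kappa,K,\tau)\gtrsim\sqrt{K(\ln K)^{\ell}}\,\ln\tfrac1\tau.
\]
\end{theorem}

\begin{proof}
Let $m\geq2$ and $N=m^{\ell+1}$. We verify the hypotheses of Lemma~\ref{lem:realize} with $d=\ell$, $w\lesssim1$, and $L\lesssim N^{2}/(\ln N)^{\ell}$.

\textit{Step 1: Toeplitz matrices.} Let
\[
c=2\ell+1,\qquad F(z)=c-\log\big(1-(1-\tfrac1m)z\big),
\]
with the principal logarithm. On the unit circle,
\[
2\ell\leq\re F\leq c+\ln m,\qquad|\im F|\leq\frac{\pi}{2},
\]
so $|\arg F|\leq\pi/(4\ell)$. Hence, on the unit circle,
\begin{equation}\label{symbol}
\begin{aligned}
\re F^{r}&\geq\max\big\{1,\tfrac12|F|^{r}\big\}&&(0\leq r\leq\ell),\\
|\im F^{r}|&\leq r|F|^{r-1}|\im F|\leq4\ell\re F^{r-1}&&(1\leq r\leq\ell).
\end{aligned}
\end{equation}
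Consider the $m\times m$ lower triangular Toeplitz matrix whose first column contains the first $m$ Taylor coefficients of $F^{r}$. Let $U_{r}$ and $V_{r}$ be its symmetric and skew-symmetric parts. Then
\begin{equation}\label{lower}
(V_{r})_{ab}=(U_{r}-c^{r}I)_{ab}\qquad(a\geq b).
\end{equation}
For $\bx\in\mathbb{C}^{m}$ and $\widehat{\bx}(\omega)=\sum_{a}x_{a}e^{\mathrm{i}a\omega}$,
\begin{equation}\label{toeplitz}
\bx^{*}(U_{r}+V_{r})\bx=\frac{1}{2\pi}\int_{-\pi}^{\pi}F(e^{\mathrm{i}\omega})^{r}\,|\widehat{\bx}(\omega)|^{2}\,d\omega.
\end{equation}
Here $\bx^{*}U_{r}\bx$ is real and $\bx^{*}V_{r}\bx$ is imaginary. Thus $U_{0}=I$ and, by~\eqref{symbol}, for $1\leq r\leq\ell$,
\begin{equation}\label{UV}
U_{r}\succeq I,\qquad\|U_{r}\|_{2}\lesssim(\ln m)^{\ell}\lesssim m,\qquad\big\|U_{r-1}^{-1/2}V_{r}U_{r-1}^{-1/2}\big\|_{2}\leq4\ell.
\end{equation}

We need three more $m\times m$ matrices. Let $\Pi$ be the orthogonal projection with all entries $1/m$, let $D=\diag(0,\frac1m,\ldots,\frac{m-1}{m})$, and let $\Delta$ be the skew-symmetric matrix with $\Delta_{ab}=1/(a-b)$ for $a\neq b$. The symbol of $\Delta$ is $\mathrm{i}(\pi-\omega)$ on $(0,2\pi)$, so $\|\Delta\|_{2}\leq\pi$ (Hilbert's inequality). The matrix $\Delta'=D\Delta+\Delta D$ is skew-symmetric with norm at most $2\pi$. Since $D\Delta-\Delta D=\Pi-\frac1mI$,
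\begin{equation}\label{commutator}
-2\Delta D=\big(\Pi-\tfrac1mI\big)-\Delta'.
\end{equation}

\textit{Step 2: the matrix $\Gamma$.} Write each index $0\leq k<N$ as
\[
k=k_{0}m^{\ell}+\sum_{r=1}^{\ell}k_{r}m^{r-1},\qquad k_{0},\ldots,k_{\ell}\in\{0,\ldots,m-1\}.
\]
Thus $k_{0}$ is the most significant digit and $k_{1}$ is the least significant one. Identify $\R^{N}$ with a tensor product whose factors correspond to $k_{0},k_{1},\ldots,k_{\ell}$, in this order. For $m\times m$ matrices $X,X'$ and $1\leq r\leq\ell$, write
\[
[X,X']_{r}:=X\otimes\Pi^{\otimes(r-1)}\otimes X'\otimes I^{\otimes(\ell-r)}.
\]
Define the symmetric matrices $\Omega_{0}=I$ and
\begin{gather*}
\Omega_{r}=[U_{r},\Pi]_{r},\qquad Y_{r}=[V_{r},\Delta]_{r},\\
X_{r}=\big[U_{r}-c^{r}I,\Pi-\tfrac1mI\big]_{r}-[V_{r},\Delta']_{r}.
\end{gather*}
If $j<k$, then $j_{0}\leq k_{0}$. Hence~\eqref{lower} and~\eqref{commutator} give
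\begin{equation}\label{XY}
(X_{r})_{kj}=\big([V_{r},-2\Delta D]_{r}\big)_{kj}=-\frac{2j_{r}}{m}(Y_{r})_{kj}\qquad(j<k).
\end{equation}

Observe that $\Omega_{r-1}=[U_{r-1},I]_{r}$ and
\[
\Omega_{r}-X_{r}=\tfrac1m[U_{r},I]_{r}+c^{r}\big[I,\Pi-\tfrac1mI\big]_{r}+[V_{r},\Delta']_{r}.
\]
The spectral norm of a Kronecker product is the product of the norms. Therefore~\eqref{UV} provides a constant $C_{1}=C_{1}(\ell)$ such that
\begin{equation}\label{dominate}
\pm Y_{r}\preceq C_{1}\Omega_{r-1},\qquad\pm(X_{r}-\Omega_{r})\preceq C_{1}\Omega_{r-1}.
\end{equation}
For a parameter $0<\gamma\leq1/(2C_{1})$, set
\[
\Gamma=I+\sum_{r=1}^{\ell}\gamma^{r}X_{r},\qquad\Omega=\sum_{r=0}^{\ell}\gamma^{r}\Omega_{r}.
\]
The diagonal entries of $\Gamma$ equal $1$. By~\eqref{dominate},
\begin{equation}\label{GammaOmega}
\tfrac12\Omega\preceq\Gamma\preceq\tfrac32\Omega,\qquad\pm\gamma^{r}Y_{r}\preceq2C_{1}\gamma\,\Gamma.
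\end{equation}

\textit{Step 3: conditions \textup{(a)} and \textup{(b)}.} Fix distinct $\lambda_{1},\ldots,\lambda_{\ell}\in(1,\kappa)$, let $p_{*}\in\mathcal{P}_{\ell}$ vanish at these points, and take $\mathcal{U}$ and $w$ from Lemma~\ref{lem:steer}. For $0<\eta<1/\ell$, define $p_{j}\in\mathcal{P}_{\ell}$ by the interpolation conditions
\begin{equation}\label{pj}
1-p_{j}(\lambda_{r})=\frac{1+\eta j_{r}/m}{1-\eta(j_{1}+\cdots+j_{\ell})/m}\qquad(1\leq r\leq\ell).
\end{equation}
As $\eta\to0$, we have $p_{j}\to p_{*}$ uniformly in $j$ and $m$. Fix $\eta$, independently of $m$, so that all $p_{j}$ belong to $\mathcal{U}$. Then choose $\gamma=\eta/(4C_{1}(2\ell+1))$ and define
\[
\Gamma_{0}=\frac{1}{\ell+1}\bigg(\Gamma-\sum_{r=1}^{\ell}\frac{2\gamma^{r}}{\eta}Y_{r}\bigg),\qquad\Gamma_{r}=\Gamma_{0}+\frac{2\gamma^{r}}{\eta}Y_{r}\quad(1\leq r\leq\ell).
\]
These matrices sum to $\Gamma$. By~\eqref{GammaOmega}, $\pm2\eta^{-1}\gamma^{r}Y_{r}\preceq\Gamma/(2\ell+1)$. It follows that $\Gamma_{0}\succeq\Gamma/(2\ell+1)$ and $\Gamma_{r}\succeq0$. Since $\Gamma_{kk}=1$, Lemma~\ref{lem:steer} gives (a).

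For $j<k$, the identity~\eqref{XY} yields $\Gamma_{kj}=-\sum_{r}(\eta j_{r}/m)(\Gamma_{r}-\Gamma_{0})_{kj}$, that is,
\[
\bigg(1-\sum_{r=1}^{\ell}\frac{\eta j_{r}}{m}\bigg)(\Gamma_{0})_{kj}+\sum_{r=1}^{\ell}\Big(1+\frac{\eta j_{r}}{m}\Big)(\Gamma_{r})_{kj}=0.
\]
In view of~\eqref{pj}, this is (b).

\textit{Step 4: condition \textup{(c)}.} Let $x_{k}=y_{k}-y_{k-1}$. Then $\bx^{T}\Omega_{0}\bx\leq4\sum_{k}y_{k}^{2}$. For $r\geq1$, we have $\Omega_{r}\preceq\|U_{r}\|_{2}\,[I,\Pi]_{1}$. The matrix $[I,\Pi]_{1}$ averages over runs of $m$ consecutive indices, so
\[
\bx^{T}[I,\Pi]_{1}\bx=\frac1m\sum_{a=0}^{N/m-1}(y_{am+m-1}-y_{am-1})^{2}\leq\frac4m\sum_{k}y_{k}^{2}.
\]
By~\eqref{UV} and~\eqref{GammaOmega}, $\bx^{T}\Gamma\bx\lesssim\sum_{k}y_{k}^{2}$. Multiplying all the $\Gamma_{i}$ by a small positive constant, depending only on $\ell$ and $\kappa$, gives (c). Condition~(b) is unaffected, and Lemma~\ref{lem:steer} still gives (a). After this scaling, we still have
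\begin{equation}\label{coercive}
\|\bx\|_{2}^{2}+\bx^{T}\Omega_{\ell}\bx\lesssim\bx^{T}\Gamma\bx.
\end{equation}

\textit{Step 5: condition \textup{(d)}.} Define $\mathbf{b}\in\R^{m}$ by $b_{a}=\sum_{j:\,j_{0}=a}x_{j}$, so that $\mathbf{b}^{T}U_{\ell}\mathbf{b}=m^{\ell}\,\bx^{T}\Omega_{\ell}\bx$. Fix $k$, and let $\chi(\omega)=\sum_{0\leq a<k_{0}}e^{\mathrm{i}a\omega}$. By Parseval's identity, the Cauchy--Schwarz inequality, and~\eqref{toeplitz},
\[
\bigg(\sum_{a<k_{0}}b_{a}\bigg)^{2}\leq\mathbf{b}^{T}U_{\ell}\mathbf{b}\cdot\frac{1}{2\pi}\int_{-\pi}^{\pi}\frac{|\chi(\omega)|^{2}}{\re\big(F(e^{\mathrm{i}\omega})^{\ell}\big)}\,d\omega.
\]
For $|\omega|\leq m^{-1/2}$, we have $|1-(1-\frac1m)e^{\mathrm{i}\omega}|\leq2m^{-1/2}$, and hence $|F|\geq\frac12\ln m$. By~\eqref{symbol} and $\int|\chi|^{2}\leq2\pi m$, this part of the integral is $\lesssim m/(\ln m)^{\ell}$. Elsewhere, $\re F^{\ell}\geq1$ and $|\chi(\omega)|\leq\pi/|\omega|$, so the remaining part is $\lesssim\sqrt{m}\lesssim m/(\ln m)^{\ell}$.

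The partial sum $s_{k}$ differs from $\sum_{a<k_{0}}b_{a}$ by a sum of at most $m^{\ell}$ entries of $\bx$. Using~\eqref{coercive}, we conclude that
\[
s_{k}^{2}\lesssim\frac{m^{\ell+1}}{(\ln m)^{\ell}}\,\bx^{T}\Omega_{\ell}\bx+m^{\ell}\|\bx\|_{2}^{2}\lesssim\frac{N}{(\ln N)^{\ell}}\,\bx^{T}\Gamma\bx.
\]
Since $\Psi(\bx)\leq2\max_{k}s_{k}^{2}$, condition~(d) holds with $L\lesssim N^{2}/(\ln N)^{\ell}$.

\textit{Step 6: the choice of $m$.} Lemma~\ref{lem:realize} now applies whenever $K\geq C_{2}N^{2}/(\ln N)^{\ell}$, for some $C_{2}=C_{2}(\ell,\kappa)$. Let $m$ be the largest integer with
\[
m^{\ell+1}\leq(3^{\ell}C_{2})^{-1/2}\sqrt{K(\ln K)^{\ell}}.
\]
For sufficiently large $K$, we have $m\geq2$, $N\asymp\sqrt{K(\ln K)^{\ell}}$, and $\ln N\geq\frac13\ln K$. The last inequality gives $C_{2}N^{2}/(\ln N)^{\ell}\leq K$, and the theorem follows.
\end{proof}

Theorems~\ref{thm:upper}, \ref{thm:super}, and~\ref{thm:log} together give the result announced in the introduction.

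\begin{corollary}
Let $\ell\geq1$, $\kappa>1$, and $\kappa\neq\kappa_{\ell}$. There is $K_{0}=K_{0}(\ell,\kappa)$ such that~\eqref{main} holds for all $K\geq K_{0}$ and $\tau\in(0,\frac12]$, with constants depending only on $\ell$ and $\kappa$.
\end{corollary}

\section{Conclusions}\label{sec:con}

We have determined the worst-case order of the iteration count of untruncated FCG with a two-level preconditioner whose coarse solver is a fixed number $\ell$ of CG steps, for every bound $\kappa>1$ on the coarse condition number other than $\kappa_{\ell}$. The order depends on two properties that an accuracy estimate such as~\eqref{accuracy} does not record. Uniform positive definiteness of the matrix implicitly applied by CG decides the power of $K$, and the number of its free parameters decides the power of the logarithm.

At $\kappa=\kappa_{\ell}$, our results only place the count between the two orders in~\eqref{main}. The examples are algebraic, and their dimension grows with $K$. We do not know whether a comparable slowdown occurs for standard discretizations with standard smoothers and prolongations.

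\end{document}
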